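# On Bernoulli marginals, irrationality exponents and the null distribution of sample distance multivariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast independence tests based on distance multivariance replace the null distribution of the statistic by a Gaussian quadratic form or by a gamma law with fitted moments. We study how accurate this can be for the normalized statistic of $n$ independent Bernoulli variables and sample size $N$. Let the common success probability have irrationality exponent $\mu$, with $\mu=\infty$ for rationals. The supremum of all $\gamma$ for which the chi-squared approximation has Kolmogorov error $O(N^{-\gamma})$ is $\frac12+\frac1\mu$ for $n=2$, and $\min\{1,\frac12+\frac{n^2-1}{2\mu}\}$ for $n\ge3$. If $n=2$ or $\mu\ge n^2-1$, no approximation with locally bounded first and second derivatives has a larger exponent, however many finite sample moments it uses. In the remaining cases one correction term increases the exponent. We also treat unequal success probabilities. In particular, for Pearson's independence test in a $2\times2$ table the error has exact order $1/N$ for almost all marginal probabilities, and exact order $1/\sqrt N$ for rational ones.

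**Contents.** 1 Introduction · 2 Hyperbolic Fresnel integrals · 3 Smooth multinomial densities · 4 Sample distance multivariance · 5 Examples and discussions · 6 References · 7 Appendix

## 1 Introduction

Böttcher, Keller-Ressel and Schilling [7] proposed distance multivariance to measure the dependence of $n$ random vectors. For $n=2$ it contains the distance covariance of Székely, Rizzo and Bakirov [18]. Under independence the normalized statistic $T_N:=N\cdot{}^N\!\mathcal M^2$ converges to a Gaussian quadratic form. Berschneider and Böttcher [3] computed moments of this limit and the first two moments of $T_N$, and obtained tests by fitting gamma and Pearson Type III laws. For recent work on approximating the null distribution when $n=2$ see [12].

Bernoulli marginals are the extremal case in [3]. Here the limit is $Y_1\sim\chi^2(1)$, which attains the tail bound of Székely and Bakirov [17]. Several finite sample corrections are compared for this case in [3, Example 5.3], and [3, Example 5.8] shows that the small sample distribution is very irregular. We ask how much corrections of this kind can gain. The answer depends on the arithmetic of the success probabilities.

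The **error** of a sequence of functions $F_N$ on $(0,\infty)$ is
$$\sup_{t>0}|\mathbb P(T_N\le t)-F_N(t)|,$$
and its **exponent** is the supremum of all $\gamma$ such that the error is $O(N^{-\gamma})$. We write $\Delta_N$ for the error of $F_N(t)=\mathbb P(Y_1\le t)$.

We call $(F_N)$ a **smooth approximation** if, on every compact subinterval of $(0,\infty)$ and for all large $N$, the derivatives $F_N'$ and $F_N''$ are continuous and bounded uniformly in $N$. This includes Pearson Type III laws whose mean, variance and skewness tend to those of $Y_1$, and Edgeworth corrections of any fixed order. It also includes all positive Gaussian quadratic forms whose mean tends to $1$ and whose variance tends to $2$ (Lemma 7.1).

For irrational $p$, the irrationality exponent $\mu(p)\in[2,\infty]$ is the supremum of all $\mu$ such that $|p-a/b|\le b^{-\mu}$ for infinitely many reduced fractions $a/b$. For rational $p$ we set $\mu(p):=\infty$.

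**Theorem** (Corollary 4.6). *Let $X_1,\dots,X_n$ be independent Bernoulli variables with parameter $p\in(0,1)$, and let $\mu=\mu(p)$.*

1. *For $n=2$ the chi-squared approximation has exponent $\frac12+\frac1\mu$. No smooth approximation has a larger exponent, and none has error $o(1/N)$.*
2. *For $n\ge3$ and $\mu\ge n^2-1$ it has exponent $\frac12+\frac{n^2-1}{2\mu}$. No smooth approximation has a larger exponent.*
3. *For $n\ge3$ and $\mu<n^2-1$ one has $\Delta_N\asymp1/N$, and some smooth approximation has an exponent larger than $1$.*

Theorem 4.5 is the version for unequal parameters $\mathbf p=(p_1,\dots,p_n)$. To describe the mechanism, set
$$h:=1\ \text{ for }n=2,\qquad h:=n\ \text{ for }n\ge3 .$$
The **height** $H(\mathbf r)$ of $\mathbf r\in\mathbb Q^n$ is the least common denominator of all products of at most $n-1$ of the coordinates. If $\mathbf r$ lies within $N^{-1/2}$ of $\mathbf p$, the signed root of $T_N$ is close to a lattice variable with span of order $1/(H\sqrt N)$. Estimating the marginals blurs this lattice by a sum of $h$ products of Gaussian variables, which damps its effect by $H^{-h}$. An oscillation of size $N^{-1/2}H^{-h-1}$ remains (Theorem 4.3).

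The bound $\Delta_N=O(N^{-1/2})$ is known from the theory of smooth functions of means [4, 15]. The rate $1/N$ is known under Cramér's condition [9], and for quadratic statistics whose limit has sufficiently many non-zero eigenvalues [2, 14]. Here the data are lattice valued and there is only one eigenvalue. Lattice remainders of chi-squared approximations go back to Esseen [13] and Yarnold [19], and we use the classical tool for such remainders, Poisson summation.

The closest earlier results relate Diophantine conditions to Edgeworth expansions for sums of discrete non-lattice variables [1, 5, 6, 11] and for linear combinations of lattice means [10]. For example, Bobkov [5] obtains the exponent $\frac12+\frac1{2(\mu-1)}$ for summands with values $\pm1,\pm\alpha$, where $\mu=\mu(\alpha)$. In our problem the nonlinear term is at least as large as the lattice span, so it cannot be neglected, and it changes the exponent. To our knowledge the exponents above are new even for $n=2$.

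For the use of the tests, the consequences are as follows.

- For rational Bernoulli parameters every smooth approximation has error at least $c/\sqrt N$ for all large $N$. Exact finite sample moments of any order do not change this, and neither does estimating the moments as in [3] (Remark 5.4).
- For fair coins the leading error term is explicit, and its size decreases geometrically in $n$ (Example 5.1).
- For $n=2$, $T_N$ is Pearson's statistic for a $2\times2$ table. Without any continuity correction, $\Delta_N\asymp 1/N$ for almost all marginals (Example 5.2).

## 2 Hyperbolic Fresnel integrals

We write $e(t):=\exp(2\pi\mathrm it)$, and $f\ll g$ means $f=O(g)$. The maximum norm is $|\cdot|$, and $\varphi$ is the standard normal density in the appropriate dimension. The Schwartz seminorms are
$$\|a\|_m:=\max_{|\alpha|\le m}\sup_y\,(1+|y|)^m|\partial^\alpha a(y)|,$$
where $|\alpha|$ is the order of the derivative. A function is $O_{\mathcal S}(\tau)$ if each of its seminorms is $O(\tau)$.

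Let $z_1,\dots,z_h,z_{1'},\dots,z_{h'}$ be $2h$ different coordinates of $z\in\mathbb R^d$, and set
$$V(z):=\sum_{i=1}^hz_iz_{i'}.$$

**Lemma 2.1** (Decay). *For $A\ge0$ and $\lambda_0>0$ there is an $m$ such that, for all Schwartz functions $a$, all $\zeta\in\mathbb R^d$ and all real $\lambda$ with $|\lambda|\ge\lambda_0$,*
$$\Big|\int a(z)\,e\big(\lambda(V(z)+\zeta\cdot z)\big)\,dz\Big|\ll|\lambda|^{-h}(1+|\zeta|)^{-A}\|a\|_m .$$

*Proof.* Split $z=(x,y)$ with $x=(z_1,\dots,z_h)$, and $\zeta=(\zeta_x,\zeta_y)$ accordingly. Then $V(z)=\iota x\cdot y$, where $\iota$ places $x_i$ at position $i'$. The $y$-integral is a Fourier transform. For large $m$ its modulus is therefore
$$\ll\|a\|_m(1+|x|)^{-A}(1+|\lambda||\iota x+\zeta_y|)^{-A-h-1}.$$
Since $1+|\zeta_y|\ll(1+|x|)(1+|\lambda||\iota x+\zeta_y|)$, integration over $x$ gives $|\lambda|^{-h}(1+|\zeta_y|)^{-A}\|a\|_m$. Exchanging each $z_i$ with $z_{i'}$ gives the decay in the other coordinates of $\zeta$. ∎

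**Lemma 2.2** (Gaussian amplitude). *For independent standard normal $Z,Z'$ and real $\lambda,a,a'$,*
$$\mathbb E\,\mathrm e^{\mathrm i\lambda(ZZ'+aZ+a'Z')}=\frac1{\sqrt{1+\lambda^2}}\exp\Big(-\frac{\lambda^2(a^2+a'^2)}{2(1+\lambda^2)}-\mathrm i\,\frac{\lambda^3aa'}{1+\lambda^2}\Big).$$

*Proof.* Integrating out $Z'$ leaves $\mathbb E\exp(\mathrm i\lambda aZ-\lambda^2(Z+a')^2/2)$. Now complete the square. ∎

## 3 Smooth multinomial densities

From now on $n\ge2$, and $X_1,\dots,X_n$ are independent Bernoulli variables with parameters $\mathbf p\in(0,1)^n$. Set
$$\varepsilon:=N^{-1/2},\qquad\sigma_i:=\sqrt{p_i(1-p_i)},\qquad\sigma:=\prod_{i=1}^n\sigma_i,\qquad\beta_i:=\frac{1-2p_i}{2\sigma_i}.$$
Constants may depend on $\mathbf p$. For a sample $\mathbf X^{(1)},\dots,\mathbf X^{(N)}$ with means $\hat p_i$ define
$$W_N:=\frac1{\sqrt N}\sum_{j=1}^N\prod_{i=1}^n\frac{X_i^{(j)}-\hat p_i}{\sqrt{\hat p_i(1-\hat p_i)}},$$
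with $0/0=0$. In this section we write expectations of functions of $W_N$ as lattice sums of a smooth function.

Let $\mathcal P$ be the family of non-empty proper subsets of $[n]:=\{1,\dots,n\}$, and let $d:=2^n-2$. Vectors in $\mathbb R^d$ are indexed by $\mathcal P$. We abbreviate $\{i\}$ by $i$ and $[n]\setminus\{i\}$ by $i'$. With $h$ as in the introduction, $V$ then has the form required in Section 2.

For a real array $q=(q_x)_{x\in\{0,1\}^n}$ with sum $1$, write $\langle f\rangle_q:=\sum_xq_xf(x)$. Let $q^0$ be the law of $(X_1,\dots,X_n)$. We use two coordinate systems for $q$.

The **count coordinates** are
$$C_S:=N\Big\langle\prod_{i\in S}x_i\Big\rangle_q,\qquad\mathbf C:=(C_S)_{S\in\mathcal P},\qquad C_*:=C_{[n]}.$$
By inclusion–exclusion, $Nq$ is integer valued if and only if $(\mathbf C,C_*)\in\mathbb Z^{d+1}$.

The **standardized coordinates** use the orthonormal basis $\xi_S:=\prod_{i\in S}(x_i-p_i)/\sigma_i$ of $L^2(q^0)$. For small $u\in\mathbb R^d$, with $u_\emptyset:=1$, set
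$$s(u):=\prod_{i=1}^n(1+2\beta_iu_i-u_i^2)^{1/2},\qquad U(u):=-\sum_{S\subsetneq[n]}u_S\prod_{i\notin S}(-u_i).$$
The polynomial $U-V$ has only terms of degree at least $3$. For $n\ge3$ the quadratic terms of $U$ come from the $n$ sets $S=i'$. For $n=2$ the term $S=\emptyset$ cancels one of these two, which is why $h=1$. The formula
$$q=q^0\Big(1+\sum_{S\in\mathcal P}u_S\xi_S+\big(u_*s(u)+U(u)\big)\xi_{[n]}\Big)\tag{3.1}$$
maps a small ball of points $(u,u_*)\in\mathbb R^{d+1}$ diffeomorphically onto a neighbourhood of $q^0$. We set $y=(z,w):=\sqrt N(u,u_*)$.

If $q$ is the empirical distribution, then $\hat p_i=p_i+\sigma_iu_i$ and $\prod_i\sqrt{\hat p_i(1-\hat p_i)}=\sigma s(u)$. Moreover,
$$\Big\langle\prod_i(x_i-\hat p_i)\Big\rangle_q=\sigma\Big\langle\prod_i(\xi_i-u_i)\Big\rangle_q=\sigma u_*s(u).$$
Hence $w=W_N$.

The next lemma relates the two systems. A family of smooth functions of $y$, defined for $\varepsilon y$ in the ball, is called *tempered* if each derivative (including the function itself) is bounded by a polynomial in $y$ that does not depend on $N$. For $\mathbf r\in\mathbb R^n$ set
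$$v(\mathbf r):=\Big(-\prod_{i\notin S}(-r_i)\Big)_{S\in\mathcal P}.$$
For rational $\mathbf r$ and $k\in\mathbb Z$, we have $kv(\mathbf r)\in\mathbb Z^d$ if and only if $H(\mathbf r)$ divides $k$.

**Lemma 3.1** (Counts in standardized coordinates).

1. *$\mathbf C=\text{const}+\sqrt NLz$ with an invertible matrix $L$ independent of $N$. The count $C_*$ is affine in $w$ with slope $\sigma\sqrt N\,s(\varepsilon z)$.*
2. *Let $|\mathbf p-\mathbf r|\le\varepsilon$ and $\delta_i:=\sqrt N(p_i-r_i)/\sigma_i$. Then*
$$C_*-v(\mathbf r)\cdot\mathbf C=\theta+\sigma\Big(\sqrt Nw+V(z)+\sum_{i=1}^n(\beta_iwz_i+\delta_iz_{i'})\Big)+\varepsilon R(z,w),\tag{3.2}$$
*where $\theta=N\prod_i(p_i-r_i)-N\prod_i(-r_i)$, and $R$ is tempered, uniformly in $\mathbf r$.*

*Proof.* Substituting $x_i=p_i+\sigma_i\xi_i$ shows that $L$ is triangular with diagonal entries $\prod_{i\in S}\sigma_i$. Next, expand $N\langle\prod_i(x_i-r_i)\rangle_q$ in two ways: directly, and using $x_i-r_i=\sigma_i(\xi_i+\varepsilon\delta_i)$. This gives
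$$C_*-v(\mathbf r)\cdot\mathbf C=\theta+\sigma\Big(\sqrt Nw\,s(\varepsilon z)+NU(\varepsilon z)+\sum_{S\in\mathcal P}\varepsilon^{n-|S|-1}z_S\prod_{i\notin S}\delta_i\Big).$$
The slope in $w$ can be read off. Taylor's formula for $s$ and $U$ gives (3.2). ∎

Let $\eta$ be a smooth function with $0\le\eta\le1$, compactly supported in the ball and equal to $1$ near $0$. Define
$$f_N(\mathbf C,C_*):=\eta(u,u_*)\,N!\prod_x\frac{(q^0_x)^{Nq_x}}{\Gamma(Nq_x+1)},$$
extended by zero. This function is smooth and compactly supported. At lattice points it is $\eta$ times the multinomial probability. Hoeffding's inequality therefore gives, for bounded $g$,
$$\mathbb E\,g(W_N)=\sum_{\mathbb Z^{d+1}}f_N\,g(w)+O\big(\mathrm e^{-cN}\sup|g|\big).\tag{3.3}$$
Define $b_N$ by $f_N\,d\mathbf C\,dC_*=b_N(z,w)\,dz\,dw$.

**Lemma 3.2** (Expansion of the density). *If the ball is small enough, then*
$$b_N=\varphi\cdot(1+\varepsilon P_1+\varepsilon^2P_2)+O_{\mathcal S}(\varepsilon^3),$$
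*where $P_1$ is an odd polynomial and $P_2$ is an even polynomial of degree at most $6$. The coefficient of $w^6$ in $P_2$ is $\frac1{72}\prod_i(2\beta_i)^2$.*

This follows from Stirling's formula; the proof is in Section 7.1.

**Lemma 3.3** (Sums and integrals). *Let $1\le k\ll N^{1/3}$. Suppose that, for each $j\ge0$, the derivatives of order $j$ of $g(z,w)$ are bounded by $k^j$ times a fixed polynomial. Then, for every $A$,*
$$\sum_{\mathbb Z^{d+1}}f_N\,g=\iint b_N\,g\,dz\,dw+O(N^{-A}).$$

*Proof.* A derivative with respect to a count coordinate is $\varepsilon$ times a combination of derivatives in $y$, with coefficients that are smooth functions of $\varepsilon y$. The Jacobian is a constant multiple of $s(\varepsilon z)$, and $b_N=O_{\mathcal S}(1)$. So the derivatives of order $j$ of $f_Ng$ in the count coordinates have $L^1$-norm $O((k\varepsilon)^j)=O(N^{-j/6})$. For $j>d+1$ the non-zero frequencies in Poisson's summation formula thus contribute $O(N^{-j/6})$. ∎

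## 4 Sample distance multivariance

Recall the definition from [3, Section 4]. For continuous negative definite functions $\psi_i$ with $\psi_i(1)>0$, form the distance matrices $B_i=(\psi_i(X_i^{(j)}-X_i^{(l)}))_{j,l}$. Divide $-B_i$ by the mean entry of $B_i$ and centre its rows and columns. With the resulting matrices $\mathcal A_i$,
$$T_N=\frac1N\sum_{j,l=1}^N\prod_{i=1}^n(\mathcal A_i)_{jl}.$$
On $\{0,1\}$ we have $\psi_i(x-x')=\psi_i(1)(x-x')^2$. Therefore
$$(\mathcal A_i)_{jl}=\frac{(X_i^{(j)}-\hat p_i)(X_i^{(l)}-\hat p_i)}{\hat p_i(1-\hat p_i)},\qquad\text{and so}\qquad T_N=W_N^2 .$$
In particular, the results do not depend on the $\psi_i$, and they apply to arbitrary two-point marginals.

### 4.1 The lattice remainder – $\mathcal E_N$

Define
$$\mathcal E_N:=\sup_{x\in\mathbb R}\Big|\mathbb P(W_N\le x)-\iint_{w\le x}b_N\Big|,\qquad F^{(1)}(t):=\iint_{w^2\le t}P_2\,\varphi .$$
Since $P_1$ is odd, it cancels on symmetric sets, as is usual for chi-squared limits [9]. Lemma 3.2 thus gives, uniformly in $t>0$,
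$$\mathbb P(T_N\le t)=\mathbb P(Y_1\le t)+\frac{F^{(1)}(t)}N+O\big(\mathcal E_N+N^{-3/2}\big).\tag{4.1}$$
The size of $\mathcal E_N$ is controlled by the distances
$$\rho_k:=\min_{\ell\in\mathbb Z^d}|v(\mathbf p)-\ell/k| .$$

**Proposition 4.1.** *For every $A>0$ there is an $m$ such that, for $0\le\kappa\le\frac12$,*
$$\mathcal E_N\ll N^{-1-\kappa}+\frac1{\sqrt N}\sum_{k\ge1}\frac{\min\{1+k\varepsilon,\,N^\kappa\}^m}{k^{h+1}(1+\sqrt N\rho_k)^A}.\tag{4.2}$$

*Proof.* Let $\Lambda:=N^{1+\kappa}$. Bound the indicator of $(-\infty,x]$ from above and below by smooth decreasing functions $g$ that agree with it outside $[x-1/\Lambda,x+1/\Lambda]$. They can be chosen with $\|g^{(i)}\|_{L^1}\ll\Lambda^{i-1}$ for $i\ge1$. By Poisson's formula, the sum in (3.3) equals $\sum_{k\in\mathbb Z}\sum_{\ell\in\mathbb Z^d}J_{k,\ell}$, where
$$J_{k,\ell}:=\iint b_N(z,w)\,g(w)\,e(kC_*-\ell\cdot\mathbf C)\,dz\,dw .$$
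We have $J_{0,0}=\iint_{w\le x}b_N+O(1/\Lambda)$. For $k=0$ and $\ell\neq0$, the $z$-integral is a Fourier transform at $\sqrt NL^{\mathsf T}\ell$, so these terms sum to $O(N^{-2})$.

Now let $k\ge1$; negative $k$ give the complex conjugates. By Lemma 3.1.1, $j\ge1$ integrations by parts in $w$ yield
$$J_{k,\ell}=\frac1{(-2\pi\mathrm ik\sigma\sqrt N)^j}\sum_{i=0}^j\binom ji\int g^{(i)}(w)\int\frac{\partial_w^{j-i}b_N}{s(\varepsilon z)^j}\,e(kC_*-\ell\cdot\mathbf C)\,dz\,dw.\tag{4.3}$$
Use (3.2) with $\mathbf r=\mathbf p$. Up to a function of $w$ alone, the phase is $k\sigma(V(z)+\zeta\cdot z)+k\varepsilon R$, where
$$\zeta=\sigma^{-1}\sqrt NL^{\mathsf T}(v(\mathbf p)-\ell/k)+O(|w|).$$
We regard $e(k\varepsilon R)$ as part of the amplitude and apply Lemma 2.1 with exponent $A':=A+d+1$. Let $m_0$ be the order of the seminorm required there; it does not depend on $j$. This seminorm of the amplitude is $\ll(1+k\varepsilon)^{m_0}(1+|w|)^{-A'-2}$. Hence
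$$|J_{k,\ell}|\ll\frac1{k^{h+1}\sqrt N}\Big(\frac{N^\kappa}{k\varepsilon}\Big)^{j-1}\frac{(1+k\varepsilon)^{m_0}}{(1+\sqrt N|v(\mathbf p)-\ell/k|)^{A'}}.\tag{4.4}$$
The points $\sqrt N\ell/k$ form a lattice with spacing $1/(k\varepsilon)$, so
$$\sum_\ell(1+\sqrt N|v(\mathbf p)-\ell/k|)^{-A'}\ll(1+k\varepsilon)^d(1+\sqrt N\rho_k)^{-A}.$$
Set $m:=m_0+d$. Taking $j=1$ if $k\varepsilon\le N^\kappa$, and $j=m+1$ otherwise, proves (4.2). ∎

**Theorem 4.2** (Upper bounds).

1. *For every $\mathbf p$, $\mathcal E_N\ll N^{-1/2}$.*
2. *Let $n\ge3$. For every $A>0$ there is a $\kappa>0$ such that*
$$\mathcal E_N\ll N^{-1-\kappa}+\frac1{\sqrt N}\sup_{\mathbf r\in\mathbb Q^n}\frac{H(\mathbf r)^{-n-1}}{(1+\sqrt N|\mathbf p-\mathbf r|)^A}.$$
3. *Let $n=2$ and $\nu\ge\frac32$, and suppose that $|\mathbf p-\mathbf r|\gg H(\mathbf r)^{-\nu}$ for all $\mathbf r\in\mathbb Q^2$. Then*
$$\mathcal E_N\ll\begin{cases}N^{-1}&\text{if }\nu<2,\\ N^{-1}\log N&\text{if }\nu=2,\\ N^{-1/2-1/\nu}&\text{if }\nu>2.\end{cases}$$

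*Proof.* 1. Take $\kappa=0$ in (4.2).

2. We may assume $A\ge20$. Take $\kappa:=1/(10(m+1))$. In the sum in (4.2), the terms with $k>N^{1/5}$ contribute
$$\ll N^{m\kappa-n/5}\le N^{-1/2-\kappa}.$$
The terms with $k\le N^{1/5}$ and $\rho_k>N^{-0.45}$ contribute $\ll N^{-1}$.

For each remaining $k$ there are integers $a_S$, $S\in\mathcal P$, with $|\prod_{i\in S}p_i-a_S/k|\le\rho_k$. Let $i\notin S$ and $S\cup\{i\}\in\mathcal P$. The integer $ka_{S\cup\{i\}}-a_Sa_i$ is $O(k^2\rho_k)=O(N^{-0.05})$, so it vanishes for large $N$. By induction, $\mathbf r:=(a_i/k)_i$ satisfies $\prod_{i\in S}r_i=a_S/k$ for all $S\in\mathcal P$. Thus $H(\mathbf r)$ divides $k$, and $|\mathbf p-\mathbf r|\le\rho_k$.

Two different vectors obtained in this way would be at least $N^{-2/5}$ apart, although both lie within $N^{-0.45}$ of $\mathbf p$. So for large $N$ all remaining $k$ give the same $\mathbf r$. Summing over the multiples of $H(\mathbf r)$ proves the claim.

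3. Take $\kappa=0$ and $A=3$. The terms with $k>\sqrt N$ contribute $O(\varepsilon)$ to the sum in (4.2). Since $v(\mathbf p)=(p_2,p_1)$, the number $k\rho_k$ is the distance from $k\mathbf p$ to $\mathbb Z^2$, and $\rho_k\gg k^{-\nu}$.

Let $M(K,\tau)$ be the number of $k\in[1,K]$ with $\rho_k\le\tau$. If $k$ is one of these integers, or a positive difference of two of them, then $k^{1-\nu}\ll k\rho_k\le2K\tau$. Therefore
$$M(K,\tau)\ll K(K\tau)^{1/(\nu-1)}=(K^\nu\tau)^{1/(\nu-1)}.$$
Also $M(K,\tau)=0$ unless $K^\nu\tau\gg1$, and $1/(\nu-1)\le2$. Hence $M(K,\tau)\ll(K^\nu\tau)^2$ as well. The block $K/2<k\le K$ thus contributes
$$\ll K^{-2}\sum_{i\ge0}2^{-3i}M(K,2^i\varepsilon)\ll\min\Big\{K^{2\nu-2}\varepsilon^2,\ \varepsilon\,(K\varepsilon)^{\frac{2-\nu}{\nu-1}}\Big\}.$$
Sum over the powers of two $K\le2\sqrt N$. The second expression gives $O(\varepsilon)$ for $\nu<2$ and $O(\varepsilon\log N)$ for $\nu=2$. For $\nu>2$ the minimum equals $N^{-1/\nu}$ at $K=N^{1/(2\nu)}$ and decreases geometrically on both sides. ∎

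### 4.2 A lower bound for all smooth approximations

**Theorem 4.3** (Lower bound). *Let $I\subset(0,\infty)$ be a compact interval of positive length. There are $c>0$ and $N_0$, depending only on $\mathbf p$ and $I$, with the following property. Let $N\ge N_0$, and let $\mathbf r\in\mathbb Q^n$ satisfy $|\mathbf p-\mathbf r|\le N^{-1/2}$ and $H:=H(\mathbf r)\le N^{1/3}$. Then every $F\in C^2(I)$ with $|F'|+|F''|\le c\sqrt N H^{-h}$ satisfies*
$$\sup_{t\in I}|\mathbb P(T_N\le t)-F(t)|\ge\frac c{\sqrt N\,H^{h+1}}.$$

**Remark 4.4.**

1. The function $F$ may depend on $N$ and on the true $\mathbf p$ in any way.
2. The interval is arbitrary. It may, for example, consist of the critical values for the levels between $0.01$ and $0.1$.
3. For $n\ge3$ the bound has the same order as the term belonging to $\mathbf r$ in Theorem 4.2.2.

*Proof of Theorem 4.3.* We construct a rapidly oscillating test function whose expectation is large but whose integral against $dF$ is small. Let $I':=\{\sqrt t:t\in I\}$.

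*Step 1: the oscillating component.* Let $k\neq0$ be a multiple of $H$ with $|k|\ll N^{1/3}$. At lattice points $k(C_*-v(\mathbf r)\cdot\mathbf C)$ is an integer. By (3.2), at these points
$$e(-k\sigma\sqrt Nw)=e\Big(k\theta+k\sigma\sum_{i=1}^h(z_iz_{i'}+a_iz_i+a_i'z_{i'})+k\varepsilon R\Big).$$
Here $a_i=\beta_iw$ and $a_i'=\delta_i$ for $n\ge3$. For $n=2$ we have $a_1=\beta_1w+\delta_2$ and $a_1'=\beta_2w+\delta_1$. In both cases these are affine functions of $w$ with bounded coefficients.

Let $g_0$ be smooth and supported in $I'$ or $-I'$, with $g_0^{(j)}\ll|k|^j$ for every $j\ge0$. Insert the last display into (3.3) and apply Lemma 3.3. By Lemma 3.2, $b_N\,e(k\varepsilon R)=\varphi+O_{\mathcal S}(|k|\varepsilon)$. Applying Lemma 2.1 to the error term and Lemma 2.2 to the main term gives
$$\mathbb E\big[g_0(W_N)\,e(-k\sigma\sqrt NW_N)\big]=\int g_0\,\varphi\,G_k\,dw+O(|k|^{1-h}\varepsilon),\tag{4.5}$$
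where, with $\lambda:=2\pi k\sigma$,
$$G_k(w):=\frac{e(k\theta)}{(1+\lambda^2)^{h/2}}\exp\Big(-\frac{\lambda^2\sum_i(a_i^2+a_i'^2)}{2(1+\lambda^2)}-\mathrm i\,\frac{\lambda^3\sum_ia_ia_i'}{1+\lambda^2}\Big).\tag{4.6}$$

Now let $k>0$, let $g_0$ be supported in $I'$, and set $g(w):=g_0(w)e(-k\sigma\sqrt Nw)$. Use (4.5) for $(k,g_0)$ and for $(-k,g_0(-\,\cdot))$. Since $G_{-k}=\overline{G_k}$, we obtain
$$\mathbb E\,g(|W_N|)=\int g_0\,\varphi\,\Xi_k\,dw+O(k^{1-h}\varepsilon),\qquad\Xi_k(w):=G_k(w)+\overline{G_k(-w)}.\tag{4.7}$$

*Step 2: the two tails do not cancel.* Let $B(w)$ be the even part of the polynomial $\sum_ia_ia_i'$. The even part of the phase of $G_k$ is
$$\omega_k(w)=2\pi k\big(\theta-\sigma B(w)\big)+\frac\lambda{1+\lambda^2}B(w).$$
The odd part of the phase gives a common factor of modulus one in both summands of $\Xi_k$. Removing this factor and taking the real part shows that, on $I'$,
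$$|\Xi_k|\ge|G_k|\,|\cos\omega_k|\gg k^{-h}|\cos\omega_k| .$$
Choose an integer $j_0$, depending only on $\mathbf p$ and $I$, such that $|B|/(2\pi j_0\sigma)\le\frac14$ on $I'$. For every real $\alpha$ we have $\max\{|\cos\alpha|,|\cos2\alpha|\}\ge\frac12$. So for each $w\in I'$, one of $k=j_0H$ and $k=2j_0H$ satisfies $|\cos\omega_k(w)|\ge\frac14$.

Fix a smooth $\eta_0\ge0$ supported in $I'$ and not identically zero. For one of the two values of $k$,
$$\int\eta_0\,\varphi\,|\Xi_k|^2\,dw\gg k^{-2h}.$$
Take $g_0:=k^h\eta_0\overline{\Xi_k}$, which has the required derivative bounds by (4.6). Since $k\varepsilon\ll N^{-1/6}$, (4.7) gives
$$|\mathbb E\,g(|W_N|)|\ge c_1H^{-h}$$
for large $N$, with $c_1>0$ depending only on $\mathbf p$ and $I$.

*Step 3: comparison with $F$.* Let $\Delta$ be the supremum in the theorem. Integration by parts gives
$$\mathbb E\,g(|W_N|)=-\int g'(w)\big(\mathbb P(T_N\le w^2)-F(w^2)\big)\,dw+\int g(w)\,2wF'(w^2)\,dw .$$
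The first integral is $O(H\sqrt N\Delta)$. In the second, integrate the factor $e(-k\sigma\sqrt Nw)$ by parts. Since $g_0'\ll k$, it is $O(\varepsilon\sup_I(|F'|+|F''|))=O(cH^{-h})$. For small $c$ this is at most $\frac12c_1H^{-h}$, and so $\Delta\gg N^{-1/2}H^{-h-1}$. Decreasing $c$ if necessary completes the proof. ∎

### 4.3 The exponent of convergence

For $\mathbf p\notin\mathbb Q^n$, let $\nu(\mathbf p)$ be the supremum of all $\nu$ such that $|\mathbf p-\mathbf r|\le H(\mathbf r)^{-\nu}$ for infinitely many $\mathbf r\in\mathbb Q^n$. For $\mathbf p\in\mathbb Q^n$ set $\nu(\mathbf p):=\infty$.

**Theorem 4.5** (Exponent for general parameters). *Let $X_1,\dots,X_n$ be independent Bernoulli variables with parameters $\mathbf p\in(0,1)^n$, and let $\nu=\nu(\mathbf p)$.*

1. *If $\nu\ge h+1$, the chi-squared approximation has exponent $\frac12+\frac{h+1}{2\nu}$, and no smooth approximation has a larger exponent.*
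2. *If $\mathbf p$ is rational, then $\Delta_N\asymp N^{-1/2}$, and every smooth approximation has error $\gg N^{-1/2}$ for all large $N$.*
3. *If $\nu<h+1$, then $\Delta_N\ll1/N$. If in addition no $p_i$ equals $\frac12$, then $\Delta_N\asymp1/N$.*
4. *If $\nu<h+1$ and $n\ge3$, the smooth approximation $\mathbb P(Y_1\le t)+F^{(1)}(t)/N$ has an exponent larger than $1$.*

*Proof. Upper bounds.* For $\nu=\infty$ use (4.1) and Theorem 4.2.1. Otherwise let $\nu'>\max\{\nu,\frac32\}$, so that $|\mathbf p-\mathbf r|\gg H(\mathbf r)^{-\nu'}$ for all rational $\mathbf r$. For $n\ge3$, Theorem 4.2.2 with $A=(n+1)/\nu'$ gives
$$\mathcal E_N\ll N^{-1-\kappa}+N^{-\frac12-\frac{n+1}{2\nu'}}.$$
For $n=2$ use Theorem 4.2.3. Let $\nu'$ decrease to $\nu$ in part 1, and choose $\nu'<h+1$ in parts 3 and 4. Then (4.1) gives all the upper bounds on the errors.

*Lower bounds in parts 1 and 2.* For rational $\mathbf p$ apply Theorem 4.3 with $\mathbf r=\mathbf p$. Otherwise let $h+\frac12<\nu'<\nu$. There are rational $\mathbf r$ of arbitrarily large height $H$ with $|\mathbf p-\mathbf r|\le H^{-\nu'}$. Set $N:=\lfloor H^{2\nu'}\rfloor$. Then $|\mathbf p-\mathbf r|\le N^{-1/2}$, eventually $H\le N^{1/3}$, and $\sqrt NH^{-h}\to\infty$. By Theorem 4.3, every smooth approximation has error
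$$\gg N^{-\frac12-\frac{h+1}{2\nu'}}$$
along these $N$. Now let $\nu'$ increase to $\nu$.

*Lower bound in part 3.* If no $p_i$ equals $\frac12$, Lemma 3.2 shows that $\int P_2(z,w)\varphi(z)\,dz$ is an even polynomial of degree exactly $6$. So there is a $g\in C_c^\infty(0,\infty)$ with $\iint g(w^2)P_2\,\varphi\ne0$. By (3.3) and Lemmas 3.2 and 3.3,
$$|\mathbb Eg(T_N)-\mathbb Eg(Y_1)|\gg1/N$$
for large $N$. The left hand side is at most $\|g'\|_{L^1}\Delta_N$. ∎

**Corollary 4.6** (Equal parameters). *For $p_1=\dots=p_n=p\in(0,1)$, the three assertions of the theorem in the introduction hold.*

*Proof.* For rational $p$ apply Theorem 4.5.2. Let $p$ be irrational. A reduced fraction $a/b$ gives $H(a/b,\dots,a/b)=b^{n-1}$, so $\nu\ge\mu/(n-1)$.

Conversely, let $|\mathbf p-\mathbf r|\le H^{-\nu'}$ with $\nu'>1$ and $H=H(\mathbf r)$ large. The $r_i$ are multiples of $1/H$ and differ by at most $2H^{-\nu'}<1/H$, so they coincide. Hence $\nu=\mu/(n-1)$ whenever $\nu>1$.

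It follows that $\nu\ge h+1$ if and only if $\mu\ge(n-1)(h+1)$. This threshold is $2$ for $n=2$ and $n^2-1$ for $n\ge3$. Since $\mu\ge2$ always holds, Theorem 4.5 gives everything except the claim about $o(1/N)$.

For that claim let $n=2$. By Dirichlet's theorem there are infinitely many reduced fractions with $|p-a/b|\le b^{-2}$. Theorem 4.3 with $N=b^4$ and $H=b$ gives an error of at least $c/N$. ∎

## 5 Examples and discussions

**Example 5.1** (Fair coins). Let all $p_i=\frac12$, as in the simulations of [3]. Uniformly in $x\ge0$,
$$\mathbb P(T_N\le x^2)-\mathbb P(Y_1\le x^2)=\frac{4\varphi(x)}{\pi\sqrt N}\sum_{j\ge1}\frac{(-1)^{jN}\sin(\pi jx\sqrt N)}{j\,(1+\pi^2j^2)^{h/2}}+o(N^{-1/2}).$$

To prove this, take $\kappa=0$ in the proof of Proposition 4.1. By (4.4), $\sqrt N\sum_\ell|J_{k,\ell}|\ll k^{-2}$ uniformly in $N$ and $x$, so it suffices to treat each fixed $k\ne0$. Again by (4.4), the terms with $\ell\ne kv(\mathbf p)$ sum to $o(N^{-1/2})$.

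This leaves $k=j2^{n-1}$ and $\ell=kv(\mathbf p)$. Use (4.3) with one integration by parts. The summand containing $g$ is $O(1/N)$ after a further integration by parts. In the other summand, $-g'$ is a probability density supported within $1/N$ of $x$. Hence
$$J_{k,\ell}=\frac{e(k\sigma\sqrt Nx)\,\varphi(x)\,G_k(x)+o(1)}{2\pi\mathrm ik\sigma\sqrt N}.$$
Here $k\sigma=j/2$, and (4.6) gives $G_k=(-1)^{jN}(1+\pi^2j^2)^{-h/2}$. Sum over $j\ne0$ and subtract the value at $-x$.

The leading term takes both signs. So for large $N$, every fixed interval of levels contains levels at which the test with chi-squared critical values is liberal by an amount of order $N^{-1/2}$. The amplitude is of order $(1+\pi^2)^{-h/2}$, so it is largest for $n=2$ and small for many variables.

**Example 5.2** (Pearson's test for $2\times2$ tables). For $n=2$, $T_N$ is $N$ times the squared sample correlation, which is Pearson's statistic under multinomial sampling. The Borel–Cantelli lemma gives $\nu(\mathbf p)\le\frac32$ for almost all $\mathbf p\in(0,1)^2$. For these $\mathbf p$, Theorem 4.5 gives $\Delta_N\asymp1/N$. For rational $\mathbf p$ it gives $\Delta_N\asymp N^{-1/2}$.

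For $p_1=p_2=p$, the exponent equals $1$ if and only if $\mu(p)=2$. Thus the statement that it equals $1$ for every algebraic irrational $p\in(0,1)$ is equivalent to Roth's theorem [16].

**Example 5.3** (All exponents occur). Every value in $[2,\infty]$ is an irrationality exponent, and $\{p:\mu(p)\ge\mu\}$ has Hausdorff dimension $2/\mu$ by the Jarník–Besicovitch theorem; see [8]. So for each $n$, every number in $[\frac12,1]$ is the exponent of the chi-squared approximation for some common parameter $p$. For $n\ge3$, the set of $p$ for which no smooth approximation improves this exponent has dimension $2/(n^2-1)$.

**Remark 5.4** (Estimated moments). Let $F(\cdot;\vartheta)$ be the Pearson Type III distribution function whose mean, variance and skewness are given by $\vartheta$. Consider p-values $\Pi_N:=1-F(T_N;\vartheta_N(\hat{\mathbf p}))$, where
$$\vartheta_N(\mathbf p)\to(1,2,\sqrt8),\qquad|\vartheta_N(\hat{\mathbf p})-\vartheta_N(\mathbf p)|\ll|\hat{\mathbf p}-\mathbf p|/N\quad\text{for }\hat{\mathbf p}\text{ near }\mathbf p.$$
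The moment estimators of [3] for the normalized statistic have this form. Indeed, on binary data they are smooth functions of $(\hat{\mathbf p},1/N)$, and at $1/N=0$ they equal the moments of $Y_1$ for every $\hat{\mathbf p}$.

Outside an event of probability $O(N^{-2})$ we have $|\hat{\mathbf p}-\mathbf p|\le N^{-1/2}\log N$. In that case, for $t\in I$ and large $N$, the inequality $T_N\le t$ is equivalent to $1-\Pi_N\le F(t;\vartheta_N(\hat{\mathbf p}))$. The right hand side differs from $F(t;\vartheta_N(\mathbf p))$ by $O(N^{-3/2}\log N)$. Hence
$$\sup_{0<\alpha<1}|\mathbb P(\Pi_N\le\alpha)-\alpha|\ge\sup_{t\in I}|\mathbb P(T_N\le t)-F(t;\vartheta_N(\mathbf p))|-O(N^{-3/2}\log N).$$
So the lower bounds for smooth approximations in Theorem 4.5 and Corollary 4.6 also hold for the largest size distortion of these tests.

**Remark 5.5** (Scope). All results concern independent two-point marginals and fixed $n$. Permutation p-values are not smooth approximations and are not covered. For $\nu(\mathbf p)<h+1$ we have not determined the best exponent among all smooth approximations.

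## 7 Appendix

### 7.1 Proof of Lemma 3.2

By the proof of Lemma 3.1, the Jacobian of $(z,w)\mapsto(\mathbf C,C_*)$ is $N^{(d+1)/2}\sigma^{2^{n-1}}s(\varepsilon z)$. Note that $\sigma^{2^{n-1}}=\prod_x(q_x^0)^{1/2}$.

Write $\Gamma(t+1)=\sqrt{2\pi t}\,(t/\mathrm e)^t\mathrm e^{\tau(t)}$. Then $\tau(t)=\frac1{12t}+O(t^{-3})$, and this expansion may be differentiated. With $D:=\sum_xq_x\log(q_x/q_x^0)$ we obtain
$$b_N(y)=\frac{\eta\,s}{(2\pi)^{(d+1)/2}}\prod_x\Big(\frac{q^0_x}{q_x}\Big)^{1/2}\exp\Big(-ND+\tau(N)-\sum_x\tau(Nq_x)\Big),$$
where $\eta$, $s$, $q$ and $D$ are evaluated at $\varepsilon y$.

By (3.1) and orthonormality, the Taylor series of $D$ is $\frac12\|\cdot\|^2+D_3+D_4+\dots$, where $\|\cdot\|$ is the Euclidean norm and $D_j$ is homogeneous of degree $j$. Let $l_1+l_2+\dots$ be the Taylor series of $\log\big(s\prod_x(q_x^0/q_x)^{1/2}\big)$. Then $b_N=\eta\,\varphi\,\mathrm e^E$ with
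$$E=\varepsilon(l_1-D_3)+\varepsilon^2(l_2-D_4+\text{const})+\varepsilon^3E_3,$$
where $E_3$ is tempered.

If the ball is small, $|E|\le\|y\|^2/4+O(1)$ on it. Taylor's formula for $\mathrm e^E$ with integral remainder therefore gives the asserted expansion in every seminorm, with
$$P_1=l_1-D_3,\qquad P_2=l_2-D_4+\text{const}+\tfrac12P_1^2 .$$
Removing $\eta$ from the main terms costs $O_{\mathcal S}(\mathrm e^{-cN})$.

Finally, for $u=0$ we have $q=q^0(1+u_*\xi_{[n]})$. Hence
$$D_3(0,w)=-\tfrac16w^3\langle\xi_{[n]}^3\rangle_{q^0}=-\tfrac16w^3\prod_i2\beta_i,$$
which gives the coefficient of $w^6$. ∎

### 7.2 Gaussian quadratic forms are smooth approximations

**Lemma 7.1.** *Let $Q_N=\sum_i\alpha_{i,N}Z_i^2$, with independent standard normal $Z_i$ and coefficients $\alpha_{i,N}\ge0$. If $\mathbb EQ_N\to1$ and $\mathbb VQ_N\to2$, then the distribution functions of the $Q_N$ form a smooth approximation.*

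*Proof.* Omit the index $N$ and let $\alpha_1$ be the largest coefficient. From $\mathbb VQ/(2\mathbb EQ)\le\alpha_1\le\mathbb EQ$ we get $\alpha_1\to1$ and $a:=\sum_{i\ge2}\alpha_i\to0$. For $t\in[t_0,t_1]\subset(0,\infty)$, Laplace inversion gives
$$\mathbb P(Q\le t)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}\zeta=1}\mathrm e^{t\zeta}\prod_i(1+2\alpha_i\zeta)^{-1/2}\,\frac{d\zeta}\zeta .$$
Consider the region between this line and the rays $1+r\mathrm e^{\pm2\pi\mathrm i/3}$, $r\ge0$. There $|\arg\zeta|\le2\pi/3$ and $|\zeta|\ge\sqrt3/2$. With $x:=\max\{0,-\operatorname{Re}\zeta\}$ it follows that
$$|1+2\alpha_1\zeta|\gg|\zeta|,\qquad|1+2\alpha_i\zeta|\ge\max\{\sqrt3/2,\,1-2\alpha_ix\}\ge\mathrm e^{-4\alpha_ix}.$$
Once $4a\le t_0$, the integrand is therefore $\ll|\zeta|^{-3/2}\mathrm e^{-t_0x/2}$. By Cauchy's theorem the path may be moved to the two rays. Along them the integrand decays exponentially, so differentiation under the integral bounds every derivative in $t$, uniformly in $N$. ∎
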